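\documentclass[letterpaper]{article}
\title{Continuous Time Channels with Arbitrary Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{Z}^{\geq 0}}
\newcommand{\rmax}{r_{\mathrm{max}}}
\newcommand{\ravg}{r_{\mathrm{avg}}}
\newcommand{\Tri}{\operatorname{Tri}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\maketitle

\begin{abstract}
Ivan, Mitzenmacher, Thaler and Yuen \cite{IMTY12} considered a channel in which each unit of time has $M$ slots, an adversary delays the sender's pulses, and the receiver counts the pulses in a slot only up to $k$. They found the delay budget $D$ at which the capacity drops from infinite to finite. We ask what a receiver with limited resolution \emph{should} measure, and answer by treating all receivers at once.

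For max-bounded delay, we determine the rate of every deterministic memoryless receiver within a factor of $24$. For average-bounded delay $D\geq 52$, we show that one single-letter convex program gives the vanishing-error rate of every memoryless receiver with countably many outputs, deterministic or noisy, up to absolute constant factors in the rate and in $D$.

Under average-bounded delay, counting turns out to be a poor use of resolution. The best deterministic receiver with $k+1$ outputs has threshold $\Theta(M^{k/(k+1)})$, whereas counting up to $k\leq M$ gives $\Theta(\sqrt{Mk})$. A one-bit {\sf OR} receiver that independently loses each pulse with probability $1-1/D$ comes within a constant factor of a perfect counter. These receivers have to be tuned: no fixed receiver with finitely many outputs has a threshold above $O(\sqrt M)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

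In the continuous time channel of Khanna and Sudan \cite{KS11}, the sender may cut a unit of time into as many slots $M$ as it likes, but its pulses are delayed on the way. Ivan, Mitzenmacher, Thaler and Yuen \cite{IMTY12} showed that much depends on what happens when delayed pulses collide. If the receiver sees the number of pulses in each slot, an adversary needs an average delay of order $M$ slots to keep the capacity finite. If the receiver can count only up to $k\leq M$, order $\sqrt{Mk}$ is enough.

A receiver that counts up to $k$ has $k+1$ possible readings. There are many other ways to use $k+1$ readings, and it is natural to ask which is best against an adversary who controls the collisions. Is the fall from $M$ to $\sqrt{Mk}$ the price of having few readings, or of having chosen the wrong ones? More generally, which property of a receiver decides how much delay it can tolerate?

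We give two characterizations, one for each of the adversaries in \cite{IMTY12}. When every delay is bounded, the relevant property of a deterministic receiver is the length of a chain of pulse counts, each too large to be disguised as the one before. When only the average delay is bounded, the relevant property of any memoryless receiver is how well a sparse stream of pulses can imitate a full stream delivered in batches. The second characterization answers the design question. With well-placed levels, $\log M$ readings achieve the threshold of a perfect counter. With suitable random loss, two readings achieve its rate up to a constant factor.

\medskip
\noindent\textbf{Related Work.}
The closest work is \cite{IMTY12}. It proves the thresholds $\Theta(M\log\min\{k,M\})$ and $\Theta(\sqrt{M\min\{k,M\}})$ for saturating counters, and mentions other forms of interference as a direction for further study. We borrow from it the idea of an adversary who keeps a bank of delayed pulses, and from it and \cite{KS11} the use of concatenated codes. Khanna and Sudan also allow noise, but their noise flips individual bits and their receiver sees exact sums.

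More is known when the receiver sees every arrival. Kova\v{c}evi\'c and Popovski \cite{KP14} found the exact zero-error rate under maximum delay $D$: it is $\log x$, where $x>1$ solves $x^{D+1}=x^D+1$. See \cite{KST17} for extensions. Giles and Hajek \cite{GH02} studied jammers of timing channels under maximum-delay, buffer and average-delay constraints. Releasing pulses in quantized batches at regular times is their strategy, and we use it below.

Arbitrary quantizers and noisy functions of a count have been studied in group testing \cite{EM14,CJZ21}, where the designer, not an adversary, decides which items are pooled. Attenuating light before an on/off detector is a known way to learn about photon numbers \cite{ROP04}. Our decoder uses the tests of Le Cam and Birg\'e for convex sets of distributions \cite{LeCam86,Birge84}, in the form given in \cite{GJN15}.

We know of no earlier characterization of adversarial delay channels for general receivers. The main new ingredients are the two adversaries. The first rests on a covering argument for integer partitions. The second schedules random batches backwards in time, by a procedure like linear probing in a hash table.

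\section{Model and Summary of Results}
\label{sec:model}

\noindent\textit{Modeling Time.}
As in \cite{KS11,IMTY12}, a message of duration $T$ at granularity $M$ occupies $n=MT$ \emph{slots}. A codeword is a string $X\in\{0,1\}^n$, and we call its 1s \emph{pulses}. Logarithms are base $2$.

\medskip\noindent\textit{Modeling Delays.}
The adversary knows the code and the codeword, and delays each pulse by a nonnegative integer number of slots. Pulses pushed beyond slot $n$ are never seen. Let $S_t$ be the number of pulses delivered in slot $t$. We call $S$ the \emph{schedule} and $Q_t=\sum_{i\leq t}(X_i-S_i)\geq 0$ the \emph{backlog}. There are two kinds of budget $D\geq1$.
\begin{itemize}
\item \textit{Max-bounded delay}: $D$ is an integer, and no delay exceeds $D$.
\item \textit{Average-bounded delay}: the delays add up to at most $nD$. A pulse contributes $1$ to the backlog for each slot that it waits, so a schedule can be realized exactly when $\sum_{t\leq n}Q_t\leq nD$.
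\end{itemize}
Pulses delivered together were sent in different slots, and so have different delays. Hence
\begin{equation}\label{eq:batch}
\sum_{t\leq n}\binom{S_t}{2}\leq\sum_{t\leq n}Q_t .
\end{equation}

\medskip\noindent\textit{Modeling Interference.}
A \emph{receiver} is a family $W=(W_s)_{s\geq 0}$ of distributions on a countable set $\mathcal Y$. Once $S_t$ is chosen, the reading $Y_t$ is drawn from $W_{S_t}$ with fresh randomness. The adversary may see $Y_1,\dots,Y_{t-1}$ before choosing $S_t$. Our upper bounds do not use this ability, so the results also hold without it.

A receiver is \emph{deterministic} if $Y_t=f(S_t)$ for a function $f$, which need not be monotone. In that case we write
\[
g(s)=\min\{a\geq0: f(a)=f(s)\}
\]
for the smallest count that looks like $s$. Note that $g(S_t)$ can be computed from $Y_t$. The $k$-interference channel is $f(s)=\min\{s,k\}$, the {\sf OR} channel is the case $k=1$, and the sum channel is $f(s)=s$.

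\medskip\noindent\textit{Rate and Capacity.}
Encoders and decoders are deterministic. Let $R(M)$ be the supremum of the rates, in bits per unit of time, of sequences of codes with $T\to\infty$ whose error probability tends to $0$ for the worst message and the worst adversary. For a deterministic receiver this error probability is $0$ or $1$, so $R(M)$ is the zero-error quantity of \cite{IMTY12}. We write $\rmax$ and $\ravg$ for the rate per slot, $R(M)/M$, under the two budgets. Our bounds on them depend only on the receiver and on $D$.

The \emph{capacity} is $\limsup_{M\to\infty}R(M)$, where $D$ and the receiver may depend on $M$. The \emph{threshold} is $\Theta(\tau(M))$ if the capacity is infinite for $D=o(\tau(M))$ and finite for $D=\Omega(\tau(M))$.

\subsection{Summary of Results}

For max-bounded delay, Theorem \ref{thm:max} shows that every deterministic receiver has $\rmax=\Theta(\log\lambda_f(D)/D)$, where $\lambda_f$ is given by an explicit recursion. For average-bounded delay $D\geq52$, Theorem \ref{thm:avg} shows that every receiver satisfies
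\[
10^{-5}\,\Lambda_W(250D)\leq\ravg\leq 200\,\Lambda_W(D/52),
\]
where $\Lambda_W$ is the value of a convex program in two distributions of a single count. We have not tried to optimize the constants.

In Section \ref{sec:extensions} we evaluate $\Lambda_W$. The best deterministic receiver with $q\geq2$ outputs has $\ravg=\Theta(D^{-q/(q-1)})$. The {\sf OR} receiver that registers each pulse independently with probability $\eta$ has $\ravg=\Theta(\min\{\eta,1/(\eta D^2)\})$. Every fixed receiver with finitely many outputs has $\ravg=O(D^{-2})$.

\section{Max-Bounded Delay Channel}
\label{sec:max}

Fix a deterministic receiver $f$. The smallest total that $m$ pulses can be made to look like is
\[
h(m)=\min\Big\{\sum_j g(s_j): s_1,s_2,\ldots\text{ is a partition of }m\Big\}\leq m .
\]
Define the \emph{rungs} $m_0<m_1<\cdots$ by
\[
m_0=0,\qquad m_{i+1}=\min\{m: h(m)>m_i\},
\]
stopping with $m_{i+1}=\infty$ if there is no such $m$. Let $\lambda_f(D)$ be the number of rungs in $[0,D]$.

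\begin{theorem}\label{thm:max}
For every deterministic receiver $f$ and every integer $D\geq1$,
\[
\frac{\log\lambda_f(D)}{2D}\leq\rmax\leq\frac{12\log\lambda_f(D)}{D}.
\]
If $f(1)\neq f(0)$, the threshold is $\Theta(M\log\lambda_f(M))$.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_f(D)$.

\medskip\noindent\textbf{Infinite capacity regime (the lower bound).}
Use blocks of $2D$ slots. In each block the sender picks a rung $m_i\leq D$ and sends $m_i$ pulses followed by zeros. All of these pulses arrive within the block. The sum of $g(S_t)$ over the block is $0$ if $i=0$, and otherwise lies in $[h(m_i),m_i]\subseteq(m_{i-1},m_i]$. It therefore determines $i$.

\medskip\noindent\textbf{Finite capacity regime (the upper bound).}
The \emph{pattern} of a partition is the multiset of the nonzero values $g(s_j)$ of its parts. Call a set of nonnegative integers a \emph{cell} if there is one pattern such that every member of the set has a partition with that pattern. Let $N(I)$ be the least number of cells that cover the integers in an interval $I$.

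The adversary fixes a smallest cover of $[0,D]$ and uses blocks of $\ell=\lfloor D/2\rfloor+1\leq D$ slots. If a block has $m$ pulses, it picks a cell containing $m$ and a partition of $m$ with that cell's pattern. It delivers the parts in consecutive slots, in decreasing order of $g$, starting at the last slot of the block. No delay exceeds $2\ell-2\leq D$, and different blocks use disjoint windows of $\ell$ slots. A part with $g=0$ reads like an empty slot, so the readings in a window depend only on the cell. Thus $\rmax\leq(2/D)\log N([0,D])$, and it suffices to prove
\begin{equation}\label{eq:cover}
N([0,D])\leq\lambda^6 .
\end{equation}

If $f(1)=f(0)$, partitions into ones show that $\N$ is a cell. If $f$ is injective on $[0,D]$, then $\lambda=D+1$, and singletons give a cover. So assume that neither holds. Then $m_1=1$ and $\lambda\geq2$. Let $b\leq D$ be least with $g(b)<b$. We have $m_i=i$ for $i<b$, so $b\leq\lambda$.

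By joining partitions, a sumset of cells is a cell. Adding $j$ copies of a two-element cell and one singleton gives the following rule.
\begin{equation}\label{eq:ap}
\text{If $\{x,y\}$ is a cell, $x<y$ and $v\geq jx$, then $\{v,\;v+(y-x),\dots,\;v+j(y-x)\}$ is a cell.}
\end{equation}

\emph{Step 1: for every integer $v\geq0$, $N([v,2v])\leq2b\leq2\lambda$.}
Apply \eqref{eq:ap} to the cell $\{g(b),b\}$ with $j=\lfloor v/b\rfloor$, and put $d=b-g(b)$. Any $(j+1)d$ consecutive integers that are all at least $v$ are covered by $d$ of the resulting progressions. The interval $[v,2v]$ has at most $(j+1)b$ elements, so $d\lceil b/d\rceil\leq2b$ cells suffice.

\emph{Step 2: if $\{x,y\}$ is a cell with $x<y$ and $Kx\leq y$, then $N([v,Kv])\leq4\lambda$ for every integer $v\geq y$.}
Take $j=\lfloor v/x\rfloor$, or $j$ as large as needed if $x=0$. Since $y-x\leq v$, adding the progression \eqref{eq:ap} to $[v,2v]$ gives all of $[2v,\,3v+j(y-x)]$. By Step 1, this interval is covered by $2\lambda$ cells. For $x>0$ its right end is at least $2v+jy\geq(j+1)y\geq Kv$. Another $2\lambda$ cells cover $[v,2v]$.

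\smallskip
Now fix $1\leq i<\lambda$ and put $u=m_i$. We cover $[u,m_{i+1})$ in two pieces.

\emph{Step 3: $N([u,u^2+u])\leq4\lambda(2\lambda+1)$.}
Put $\kappa=u^{1/\lambda}$ and $K=\max\{2,\kappa-1\}$. We claim that $N([v,Kv])\leq4\lambda$ for every integer $v\geq u$. For $K=2$ this is Step 1. Otherwise $u>1=m_1$, and some $1\leq p<i$ has $m_{p+1}\geq\kappa m_p$. Let $y=m_{p+1}-1\geq Km_p$ and $x=h(y)\leq m_p$. The pattern of an optimal partition of $y$ is itself a partition of $x$ with the same pattern, because $g(g(s))=g(s)$. So $\{x,y\}$ is a cell, and Step 2 proves the claim. Finally, $K^2\geq\kappa$ gives $K^{2\lambda+1}\geq2u\geq u+1$, so $2\lambda+1$ intervals of the form $[v,Kv]$ cover $[u,u^2+u]$.

\emph{Step 4: $N([u^2+u,m_{i+1}))\leq2\lambda$.}
Let $\pi$ be the pattern with $\lfloor u/a\rfloor$ copies of each value $a\in[1,u]$ of $g$. Its entries have sum $w\leq u^2$. Let $C$ be the cell of all integers that have a partition with pattern $\pi$. Every $m<m_{i+1}$ has $h(m)\leq u$, so the pattern of its optimal partition is contained in $\pi$. Adjoining the missing entries of $\pi$ as new parts shows that $m+w-h(m)\in C$. Given $z\in[u^2+u,m_{i+1})$, take $m=z-w-u$. Then
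\[
z=\big(m+w-h(m)\big)+\big(u+h(m)\big)\in C+[u,2u],
\]
and this set is covered by $2\lambda$ cells by Step 1.

\smallskip
Summing over $i$, and using one more cell for $0$, gives
$N([0,D])\leq1+(\lambda-1)(8\lambda^2+6\lambda)\leq8\lambda^3\leq\lambda^6$. This proves \eqref{eq:cover}.

\medskip\noindent\textbf{The threshold.}
Put $\sigma=\log\lambda_f(M)\geq1$. If $D\geq M$, the lower bound gives $R(M)\geq M\sigma/(2D)$. If $D<M$, it gives $R(M)\geq M/(2D)$, and the code for delay $M$ gives $R(M)\geq\sigma/2$, so $R(M)^2\geq M\sigma/(4D)$. Hence the capacity is infinite when $D=o(M\sigma)$.

For the other direction, we claim that $\lambda_f(D)\leq3(D/M)\lambda_f(M)$ for $D\geq M$. This is clear if $f$ is injective on $[0,M]$. Otherwise $b\leq\lambda_f(M)$. The decoding rule above shows that no cell contains two rungs, so Step 1 gives $\lambda_f(D)\leq\lambda_f(M)+2b\lceil\log(D/M)\rceil$, which implies the claim. Therefore
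\[
R(M)\leq\frac{12M}{D}\Big(\sigma+\log\big(3\max\{1,D/M\}\big)\Big),
\]
and this is bounded when $D=\Omega(M\sigma)$.
\end{proof}

For the $k$-interference channel the rungs are $0,1,\dots,k$, which recovers the threshold of \cite{IMTY12}. Other receivers behave quite differently. Suppose that $f$ confuses one pulse with two and is otherwise perfect. Then $h(m)=\lceil m/2\rceil$ and $m_i=2^i-1$, so this one confusion lowers the threshold from $\Theta(M\log M)$ to $\Theta(M\log\log M)$. By Step 1, every fixed non-injective $f$ has $\lambda_f(M)=O(\log M)$, so no fixed deterministic receiver has a threshold strictly between these two orders. If $f$ identifies all powers of two and nothing else, then $h$ is the binary digit sum and $m_{i+1}=2^{m_i+1}-1$, so the threshold is $\Theta(M\log\log^*M)$.

\section{Average-Bounded Delay Channel}
\label{sec:avg}

We now allow any receiver $W$. For a distribution $\mu$ on $\N$, write $\bar\mu$ for its mean and $\mu W=\sum_s\mu(s)W_s$ for the distribution of the reading. Let $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$ be the squared Hellinger distance. For real $B\geq1$, define
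\begin{equation}\label{eq:Lambda}
\Lambda_W(B)=\inf_{\mu,\nu}\Big\{\frac{\bar\mu}{B}+H^2(\mu W,\nu W)\;:\;\bar\nu=1,\ \ \sum_s s^2\nu(s)\leq B\Big\}.
\end{equation}
This is nonincreasing in $B$. Taking $\mu$ and $\nu$ to be the point mass $\delta_1$ shows that $\Lambda_W(B)\leq1/B$.

Think of $\nu$ as a way of delivering a full stream of pulses in batches that are affordable under \eqref{eq:batch}, and of $\mu$ as an imitation of it while the sender is silent. A bank of $B$ pulses sustains the imitation for about $B/\bar\mu$ slots, and the receiver sees through it after about $1/H^2$ slots. The theorem says that the channel carries about one bit in the time that the best imitation lasts.

\begin{theorem}\label{thm:avg}
For every receiver $W$,
\[
\ravg\geq10^{-5}\,\Lambda_W(250D)\quad\text{if }D\geq1,
\qquad\text{and}\qquad
\ravg\leq200\,\Lambda_W(D/52)\quad\text{if }D\geq52 .
\]
Thus the capacity is infinite if $M\Lambda_W(250D)\to\infty$, and finite if $D\geq52$ and $M\Lambda_W(D/52)=O(1)$.
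\end{theorem}

We use two classical inequalities for sums of i.i.d.\ random variables.
\begin{itemize}
\item \textit{Lorden} \cite{Lorden70}. If the summands $U$ are nonnegative with positive mean, then the first partial sum that exceeds a given level $x\geq0$ does so by at most $\E U^2/\E U$ in expectation.
\item \textit{Kingman} \cite{Kingman62}. If the summands have mean $-a<0$ and variance $v$, then the supremum of the partial sums, including the empty one, has expectation at most $v/(2a)$.
\end{itemize}
We also use $\Tri(P,P')=\sum_y(P(y)-P'(y))^2/(P(y)+P'(y))$, which satisfies $H^2\leq\Tri\leq2H^2$, and two short lemmas. For $\alpha>0$ put $\mu^\alpha=\delta_0+\alpha(\mu-\delta_0)$. This multiplies the probability of every nonzero count by $\alpha$.

\begin{lemma}\label{lem:scale}
Suppose $\bar\mu\leq1/4$, $0<\alpha\leq2$ and $\alpha(1-\nu(0))\leq1$. Then $\mu^\alpha$ and $\nu^\alpha$ are distributions, and $H^2(\mu^\alpha W,\nu^\alpha W)\leq32H^2(\mu W,\nu W)$.
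\end{lemma}
\begin{proof}
We have $\mu^\alpha(0)\geq1/2$ and $\nu^\alpha(0)\geq0$. For $\alpha\leq1$ the bound follows from joint convexity of $H^2$. For $\alpha>1$ we have $\mu^\alpha+\nu^\alpha\geq(\mu+\nu)/4$ pointwise and $\mu^\alpha-\nu^\alpha=\alpha(\mu-\nu)$. So $\Tri$ grows by a factor of at most $16$.
\end{proof}

The second lemma is the test of Le Cam and Birg\'e \cite{LeCam86,Birge84,GJN15}. We include the standard proof.

\begin{lemma}\label{lem:test}
Let $\mathcal M$ and $\mathcal N$ be nonempty closed convex sets of distributions on $\{0,\dots,K\}$. Suppose that $H^2(\mu W,\nu W)\geq\delta>0$ for all $\mu\in\mathcal M$ and $\nu\in\mathcal N$. Then there is a positive function $\psi$ on $\mathcal Y$, bounded away from $0$ and $\infty$, with $\E_{\mu W}[\psi]\leq1-\delta/3$ and $\E_{\nu W}[1/\psi]\leq1-\delta/3$ for all such $\mu$ and $\nu$.
\end{lemma}
\begin{proof}
Let $\overline W$ be the average of $W_0,\dots,W_K$, and put $P_\mu=(1-\epsilon)\mu W+\epsilon\overline W$. The affinity $\sum_y\sqrt{P_\mu(y)P_\nu(y)}$ is continuous on $\mathcal M\times\mathcal N$. Let it attain its maximum $A\leq1-\delta/2+3\sqrt\epsilon$ at $(\mu_*,\nu_*)$. Put $\psi=\sqrt{P_{\nu_*}/P_{\mu_*}}$ on the support of $\overline W$, and $\psi=1$ elsewhere. All these distributions lie between $\epsilon\overline W$ and $(K+1)\overline W$, so $\psi$ and $1/\psi$ are bounded and we may differentiate termwise. The derivative of the affinity from $\mu_*$ towards $\mu$ is $\frac12(\E_{P_\mu}[\psi]-A)\leq0$. Hence $\E_{\mu W}[\psi]\leq A/(1-\epsilon)$, and symmetrically for $\nu$. Now take $\epsilon$ small.
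\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
\textbf{Infinite capacity regime (the lower bound).}
Put $B=250D$ and $\Lambda=\Lambda_W(B)$. We may assume $\Lambda>0$. Let $\ell=\lceil600/\Lambda\rceil\geq600B$ and $N=\lfloor n/(2\ell)\rfloor$. For large $n$, the Gilbert--Varshamov bound gives a binary code of length $N$ and rate at least $0.02$ that corrects $N/5$ errors. The sender uses this code, repeats each bit $2\ell$ times to form a \emph{block}, and pads with zeros. Since $\ell\leq601/\Lambda$, the rate per slot exceeds $10^{-5}\Lambda$ for large $n$. The decoder will look only at the second half of each block, which we call its \emph{window}.

The \emph{cost} of a block is the sum of $Q_t+\binom{S_t}2$ over its slots. By \eqref{eq:batch}, the total cost is at most $2nD\leq6\ell ND$. Call a block \emph{cheap} if it costs at most $60\ell D$. All but at most $N/10$ blocks are cheap. The counts in a cheap block are at most some $K=K(\ell,D)$. Consider their empirical distribution over the window.

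In a cheap 0-block the backlog never increases. The number of pulses delivered in the window is therefore at most each of the $\ell$ backlogs in the first half, and so is at most $60D$. In a cheap 1-block at least $\ell/2$ pulses are delivered in the window. Otherwise the backlog at the $i$th slot of the window would exceed $i-\ell/2$, and the cost would be at least $\ell^2/8>60\ell D$. In the two cases, the empirical distribution thus lies in the following sets of distributions on $\{0,\dots,K\}$:
\[
\mathcal M=\{\mu:\bar\mu\leq60D/\ell\},\qquad
\mathcal N=\Big\{\nu:\bar\nu\geq\tfrac12,\ \sum_s\tbinom s2\nu(s)\leq60D\Big\}.
\]

Take $\mu\in\mathcal M$, $\nu\in\mathcal N$ and $\alpha=1/\bar\nu\leq2$. Lemma \ref{lem:scale} applies, and $\nu^\alpha$ has mean $1$ and second moment at most $1+240D\leq B$. Hence
\[
\Lambda\leq\frac{2\bar\mu}{B}+32H^2(\mu W,\nu W)\leq\frac\Lambda2+32H^2(\mu W,\nu W).
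\]
So Lemma \ref{lem:test} applies with $\delta=\Lambda/64$. The decoder reads a block as 1 if the product of $\psi(Y_t)$ over its window is at least $1$, and as 0 otherwise.

Consider a 0-block, and put $a(s)=\E_{W_s}[\psi]$. The product of $\psi(Y_t)/a(S_t)$ over the window has mean $1$ given everything before the block, even if the adversary adapts to past readings. If the block is cheap, the inequality of arithmetic and geometric means gives $\prod_t a(S_t)\leq(1-\Lambda/192)^\ell\leq e^{-3}$. By Markov's inequality, the conditional probability that the block is both cheap and misread is at most $e^{-3}<1/20$. The same argument with $1/\psi$ applies to 1-blocks. By Azuma's inequality, with probability $1-e^{-\Omega(N)}$ at most $N/10$ cheap blocks are misread. At most $N/5$ blocks are then misread in all, and the outer code corrects them.

\medskip\noindent\textbf{Finite capacity regime (the upper bound).}
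Now put $B=\lfloor D/26\rfloor\geq D/52$ and fix any $\theta>\Lambda_W(B)$. It suffices to show that $\ravg\leq200\theta$.

If $\theta\geq1/(4B)$, we use a batching adversary as in \cite{GH02}. At each multiple of $B$ it delivers $B$ pulses if it has that many, and it delivers nothing else. The backlog stays below $2B$ and there are at most $2^{n/B}$ schedules, so $\ravg\leq1/B\leq4\theta$. From now on assume $\theta<1/(4B)$.

\smallskip\emph{The two distributions.}
Take a feasible pair $(\mu_0,\nu_0)$ in \eqref{eq:Lambda} with value below $\theta$. Then $\bar\mu_0<\theta B<1/4$. Put $\alpha=\min\{2,1/(1-\nu_0(0))\}$ and $\nu=\nu_0^\alpha$. For $U\sim\nu$ we have
\begin{equation}\label{eq:nu}
\E U^2\leq B\,\E U,\qquad\text{and either }\nu(0)=0\text{ or }\E U=2 .
\end{equation}
Obtain $\mu$ from $\mu_0^\alpha$ by moving all mass above $B$ to $0$. The mass moved is at most $2\theta$, so $H^2(\mu W,\mu_0^\alpha W)\leq4\theta$. By Lemma \ref{lem:scale} and the triangle inequality for $H$,
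\begin{equation}\label{eq:mu}
\mu\text{ is supported on }[0,B],\qquad\bar\mu\leq2\theta B,\qquad H^2(\mu W,\nu W)\leq60\theta .
\end{equation}

For each codeword we build a random schedule. Apart from a few bits per block, the codeword will influence the readings only through the choice between $\mu$ and $\nu$ in each slot, which \eqref{eq:mu} makes hard to detect. At first we let the adversary use some \emph{phantom} pulses, treated as sent at time $0$ and counted in the backlog. We remove them later.

\smallskip\emph{Blocks.}
Let $L=\lfloor1/(4\theta)\rfloor\geq1$. Pad the codeword with zeros to $N=\lceil n/(L+1)\rceil\leq4\theta n+1$ blocks of $L+1$ slots, and put $n'=N(L+1)$. Scan the blocks in order, with a counter $c<B$ that starts at $0$. Suppose the current block has $w$ pulses.
\begin{enumerate}
\item If $c+w<B$, the block is \emph{idle}. All its pulses are \emph{banked}, and $c$ increases by $w$. Nothing will be delivered in this block.
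\item Otherwise the block is \emph{active}. Its first $B-c$ pulses are banked, the others are \emph{loose}, and $c$ is reset to $0$.
\end{enumerate}
All slots of an active block except its first are \emph{open}, and so are all slots after $n'$. The first pulse of a block is always banked, so every loose pulse is sent in an open slot.

\smallskip\emph{Delivering the loose pulses.}
Number the loose pulses $1,\dots,p_0$ from the \emph{last} to the \emph{first}. Let $U_1,U_2,\ldots$ be i.i.d.\ from $\nu$, with partial sums $\Sigma_j$. For $j=1,2,\ldots$, as long as $\Sigma_{j-1}<p_0$, perform the following \emph{probe}. Its \emph{head} is pulse $\Sigma_{j-1}+1$. Take the earliest open slot that has not been probed and is no earlier than the slot in which the head was sent. Deliver pulses $\Sigma_{j-1}+1,\dots,\Sigma_j$ there, where numbers above $p_0$ stand for phantoms. The slot counts as probed even if $U_j=0$.

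No pulse is delivered before it is sent, since the head is the latest pulse of its batch. Moreover, the slot of probe $j$ is determined by the codeword and $U_1,\dots,U_{j-1}$, before $U_j$ is drawn. This is the reason for working backwards.

Fix a time $0\leq t\leq n'$. We bound the expected contribution of the probes to $Q_t$. Let $p$ be the number of loose pulses sent after $t$, and let $J=\min\{j\geq0:\Sigma_j\geq p\}$. Probes $1,\dots,J$ all land after $t$. They carry $\Sigma_J-p$ pulses sent by time $t$, and $\E[\Sigma_J-p]\leq B$ by Lorden's inequality and \eqref{eq:nu}.

Suppose that a later probe $J+i+1$ lands after $t$. Then every open slot from that of its head up to $t$ has already been probed, necessarily by probes $J+1,\dots,J+i$. These slots include those in which pulses $p+1,\dots,\Sigma_{J+i}+1$ were sent. So $\Sigma_{J+i}+1-p\leq i$, and therefore $\Sigma_{J+i}-\Sigma_J<i$. Since $J$ is a stopping time, $U_{J+1},U_{J+2},\ldots$ are again i.i.d.\ from $\nu$. The later probes thus contribute at most
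\[
\E U\cdot\sum_{i\geq1}\Pr[\Sigma_i<i]
\]
in expectation. If $\nu(0)=0$, this is zero. Otherwise $\E U=2$ and $\E U^2\leq2B$, so $\E e^{-aU}\leq e^{-2a+a^2B}$ for $a>0$. Taking $a=1/(2B)$ gives $\Pr[\Sigma_i<i]\leq e^{-i/(4B)}$, and the contribution is at most $8B$. In total the probes contribute at most $9B$ to $\E Q_t$.

\smallskip\emph{Delivering the banked pulses.}
Independently of the probes, draw i.i.d.\ counts $V_t\sim\mu$ for the open slots $t\leq n'$. In each such slot that was not probed, deliver $V_t$ pulses from the bank. We must keep the bank large enough for this without letting it grow.

Let $Z_i$ be the sum of $V_t$ over all $L$ open slots of the $i$th active block, and extend $Z_1,Z_2,\ldots$ to an infinite i.i.d.\ sequence. By \eqref{eq:mu}, $\E Z_i=L\bar\mu\leq B/2$ and $\operatorname{Var}Z_i\leq LB\bar\mu\leq B^2/2$. Define the \emph{reserve}
\[
G_i=Z_i+\sup_{m\geq i}\sum_{j=i+1}^m(Z_j-B).
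\]
Kingman's inequality gives $\E G_i\leq B$. By definition, $G_i\geq Z_i$ and $G_i-Z_i+B\geq G_{i+1}$.

The bank's \emph{balance} starts as $G_1$ phantoms. At the end of each active block, the $B$ pulses banked since the previous reset of the counter are added to the balance. In the first slot of the $i$th active block, the adversary delivers $F_iB$ pulses from the balance, where $F_i$ is the largest integer that leaves at least $G_i$. By induction, the two inequalities above show that $F_i\geq0$ and that the balance covers all deliveries.

From this slot until the next active block begins, the balance is below $G_i+2B$, and at most $B$ further banked pulses are waiting to be added to it. Before the first active block, the bank holds at most $G_1+B$ pulses. The codeword determines which $i$ is relevant at time $t$, so the bank contributes at most $4B$ to $\E Q_t$. Altogether, for every codeword,
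\begin{equation}\label{eq:backlog}
\E Q_t\leq13B\qquad(0\leq t\leq n').
\end{equation}
In particular the expected number of phantoms, $\E Q_0$, is at most $13B$. The \emph{real} schedule is obtained by deleting the phantoms, which can only lower the backlog.

\smallskip\emph{The information in the readings.}
Let $X$ be a random codeword and $Y$ the readings of the real schedule. Let $A$ record which blocks are active; it is a function of $X$. Let $F$ list the numbers $F_i$, with a $0$ for each idle block. Let $\Phi$ list the slots $t\leq n'$ in which a phantom was delivered, together with their real counts. Let $Y^\circ$ be the readings that the schedule \emph{with} phantoms produces in the open slots $t\leq n'$.

We can simulate $Y$ from $(A,F,\Phi,Y^\circ)$. In an open slot not listed in $\Phi$ we copy $Y^\circ$. In every other slot we know the real count, and draw a fresh reading. Writing $\Ent$ for entropy, we get
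\begin{equation}\label{eq:info}
I(X;Y)\leq\Ent(A)+\Ent(F)+\Ent(\Phi)+I(X;Y^\circ\mid A).
\end{equation}
Here $\Ent(A)\leq N$ and $\Ent(\Phi)=O(B\log n')$. Also $\sum_iF_i\leq N+G_1/B$, so writing the entries of $F$ in unary gives $\Ent(F)\leq2N+1$.

For the last term, put $P_*=(\mu W+\nu W)/2$. Relative entropy in nats is at most the $\chi^2$-divergence. So each of $\mu W$ and $\nu W$ has relative entropy at most $\frac12\Tri(\mu W,\nu W)\leq60\theta$ nats with respect to $P_*$.

Fix the codeword, and generate $Y^\circ$ by visiting slots one at a time: first the probed slots in the order of probing, and then the remaining open slots $t\leq n'$. The earlier draws determine which slot is visited next, and whether its count is drawn from $\nu$ or from $\mu$. Compare this with a second process that follows the same visiting rule. At each visit to a slot $t\leq n'$, the second process first draws the reading from $P_*$, and then draws the count from its conditional law given that reading in the first process (arbitrarily, if that law is undefined). Visits after $n'$ are unchanged.

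In the second process the readings in the open slots $t\leq n'$ are i.i.d.\ from $P_*$, because it merely uncovers an i.i.d.\ array in an adaptive order. By the chain rule, the first process has relative entropy at most $60\theta n'$ nats with respect to the second. The same bound therefore holds for the law of $Y^\circ$ with respect to a product of copies of $P_*$. That product depends on the codeword only through $A$, so $I(X;Y^\circ\mid A)\leq60\theta n'\log e$. Substituting in \eqref{eq:info} gives $I(X;Y)\leq99\theta n+O(\log n)$, where the last term is uniform over the distribution of $X$.

\smallskip\emph{Conclusion.}
Take a codebook $\mathcal C$ with worst-case error probability $\epsilon$, and let $X$ be uniform on $\mathcal C$. By \eqref{eq:backlog} and Markov's inequality, the real schedule satisfies $\sum_{t\leq n}Q_t\leq26Bn\leq nD$ with probability at least $1/2$. Given any such legal schedule, decoding succeeds with probability at least $1-\epsilon$. Fano's inequality now gives
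\[
\tfrac12(1-\epsilon)\log|\mathcal C|\leq I(X;Y)+1\leq99\theta n+O(\log n).
\]
Letting $n\to\infty$ and $\epsilon\to0$ yields $\ravg\leq200\theta$.
\end{proof}

\section{Consequences and Alternative Receivers}
\label{sec:extensions}

Throughout this section the delay is average-bounded, and rates are stated for $D\geq52$. Any feasible pair in \eqref{eq:Lambda} bounds $\Lambda_W$ from above. An estimate of the count bounds it from below.

\begin{lemma}\label{lem:est}
Suppose $\phi:\mathcal Y\to[0,2B]$ satisfies $\E_{W_s}[\phi]\leq s$ for all $s$, and $\E_{W_s}[\phi]\geq\gamma s$ for all $s\leq2B$. Then $\Lambda_W(B)\geq\gamma/(8B)$.
\end{lemma}
\begin{proof}
A feasible $\nu$ has $\sum_{s>2B}s\nu(s)\leq1/2$, so $\E_{\nu W}[\phi]\geq\gamma/2$. Also $\E_{\mu W}[\phi]\leq\bar\mu$. The pointwise inequality $P'\leq2P+2(\sqrt P-\sqrt{P'})^2$ then gives $\gamma/2\leq2\bar\mu+4BH^2(\mu W,\nu W)$.
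\end{proof}

\subsection{The Placement of the Levels Matters}

For a deterministic receiver, let $\gamma_f(B)=\min_{1\leq s\leq B}g(s)/s$. This is the worst ratio between two counts up to $B$ that the receiver confuses.

\begin{theorem}\label{thm:levels}
Every deterministic receiver satisfies
\[
\ravg=\Omega\big(\gamma_f(500D)/D\big)\qquad\text{and}\qquad\ravg=O\big(\gamma_f(D/52)/D\big).
\]
Among deterministic receivers with at most $q\geq2$ outputs, the best rate is $\ravg=\Theta(D^{-q/(q-1)})$ and the best threshold is $\Theta(M^{1-1/q})$. All implied constants are absolute, and $q$ may depend on $M$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:est} with $\phi(f(s))=\min\{g(s),2B\}$ gives $\Lambda_f(B)\geq\gamma_f(2B)/(8B)$. For $1\leq s\leq B$, let $\nu$ and $\mu$ put mass $1/s$ on $s$ and on $g(s)$ respectively, and the rest on $0$. This pair is feasible and the two readings have the same law, so $\Lambda_f(B)\leq\gamma_f(B)/B$. Theorem \ref{thm:avg} gives the first claim.

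\medskip\noindent\textbf{Infinite capacity regime.}
For $\beta>1$, let $f(s)$ be the number of the levels $1,\beta,\dots,\beta^{q-2}$ that are at most $s$. Then $g(s)\geq s/\beta$ for $1\leq s\leq\beta^{q-1}$. Choosing $\beta^{q-1}=500D$ gives $\ravg=\Omega(D^{-q/(q-1)})$. Choosing $\beta=M^{1/q}$ gives $R(M)=\Omega(M^{1-1/q}/D)$ whenever $1\leq D\leq M^{1-1/q}/500$. So the capacity is infinite for $D=o(M^{1-1/q})$.

\medskip\noindent\textbf{Finite capacity regime.}
Let $f$ have at most $q$ outputs. If $g(1)=0$, then $\gamma_f=0$. Otherwise let $1=a_1<\dots<a_p$ be the values of $g$ in $[1,B]$, so that $p\leq q-1$, and put $a_{p+1}=\lfloor B\rfloor+1$. Some $j$ has $a_{j+1}/a_j\geq B^{1/(q-1)}$. The count $s=a_{j+1}-1\geq a_{j+1}/2$ has $g(s)\leq a_j$, so $\gamma_f(B)\leq2B^{-1/(q-1)}$. Hence $\ravg=O(D^{-q/(q-1)})$, and $R(M)$ is bounded for $D=\Omega(M^{1-1/q})$.
\end{proof}

With three outputs, for example, the readings ``none, one, more'' have threshold $\Theta(\sqrt M)$, while ``none, some, at least $M^{1/3}$'' have threshold $\Theta(M^{2/3})$. A saturating counter needs $\Omega(M)$ outputs to reach the threshold $\Theta(M)$ of the sum channel. For general deterministic receivers, $\Theta(\log M)$ outputs are necessary and sufficient.

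\subsection{Adding Loss}

The \emph{lossy {\sf OR} receiver} registers each arriving pulse independently with probability $\eta$, and reports whether it registered any. Thus $W_s(1)=p_s=1-(1-\eta)^s$. As always in our model, the adversary does not know these coin flips in advance.

\begin{theorem}\label{thm:loss}
For $0<\eta\leq1$, the lossy {\sf OR} receiver has $\ravg=\Theta(\min\{\eta,\,1/(\eta D^2)\})$, with absolute constants. If $\eta M\to\infty$, its threshold is $\Theta(\sqrt{M/\eta})$. For $\eta=1/D$, its rate is within a constant factor of the best rate of any receiver.
\end{theorem}
\begin{proof}
\textbf{Infinite capacity regime.}
We have $\frac12\min\{1,\eta s\}\leq p_s\leq\eta s$. So Lemma \ref{lem:est} applies with $\phi(0)=0$, $\phi(1)=\min\{1/\eta,2B\}$ and $\gamma=\frac12\min\{2B\eta,1/(2B\eta)\}$. It gives $\Lambda_W(B)\geq\frac1{32}\min\{\eta,1/(\eta B^2)\}$.

\medskip\noindent\textbf{Finite capacity regime.}
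The pair $\mu=\delta_0$, $\nu=\delta_1$ gives $\Lambda_W(B)\leq2\eta$. Next put $b=\lfloor B\rfloor$. Let $\nu$ put mass $1/b$ on $b$, let $\mu$ put mass $p_b/(\eta b)\leq1$ on $1$, and let both put the rest on $0$. Then $\mu W=\nu W$, so $\Lambda_W(B)\leq1/(\eta bB)\leq2/(\eta B^2)$.

Theorem \ref{thm:avg} now gives the rate and the threshold. For $\eta=1/D$ the rate is $\Theta(1/D)$, and every receiver has $\ravg=O(1/D)$ because $\Lambda_W(B)\leq1/B$.
\end{proof}

Discarding all but a $1/D$ fraction of the pulses therefore multiplies the rate of the {\sf OR} channel by $\Theta(D)$. Loss makes the expected reading roughly proportional to the count for the batch sizes that the adversary can afford, so collisions stop hiding pulses.

The gain requires false alarms to be rare. Suppose a receiver has $q$ outputs, and each reading is replaced by a uniformly random one with probability $\epsilon$. Then $W_0(y)\geq\epsilon/q$ for all $y$. Taking $\mu=\delta_0$ and the last $\nu$ above gives $\Lambda_W(B)\leq\Tri(W_0,\nu W)\leq2q/(\epsilon b^2)$, and so $\ravg=O(q/(\epsilon D^2))$.

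\subsection{Fixed Receivers}

The good receivers of Theorems \ref{thm:levels} and \ref{thm:loss} depend on $M$ or on $D$. With finitely many outputs, some such dependence is unavoidable.

\begin{theorem}\label{thm:fixed}
Every fixed receiver $W$ with finitely many outputs has $\ravg=O(D^{-2})$ as $D\to\infty$, with a constant depending on $W$. Its capacity is therefore finite when $D=\Omega(\sqrt M)$.
\end{theorem}
\begin{proof}
Choose $s_1,\dots,s_d\geq1$ so that the vectors $W_{s_j}-W_0$ form a basis of the span of all the vectors $W_s-W_0$. Let $b=\lfloor B\rfloor$ be large, and write $W_b-W_0=\sum_jc_j(W_{s_j}-W_0)$. The coefficients are bounded independently of $b$. Let $\nu$ put mass $\epsilon$ on $b$ and $\epsilon\max\{-c_j,0\}$ on each $s_j$. Let $\mu$ put mass $\epsilon\max\{c_j,0\}$ on each $s_j$. Both put the remaining mass on $0$, and $\epsilon\leq1/b$ is chosen so that $\bar\nu=1$. Then $\nu$ is supported on $[0,B]$ and hence feasible, $\mu W=\nu W$, and $\bar\mu=O(1/B)$. So $\Lambda_W(B)=O(B^{-2})$, and Theorem \ref{thm:avg} applies.
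\end{proof}

\section{Discussion}

The two adversaries reward different receivers. Under max-bounded delay, an adversary can move every pulse to the end of a block of $D+1$ slots, which holds any deterministic receiver with $q$ outputs to rate $(\log q)/(D+1)$. For $q\leq D+1$ the saturating counter is therefore optimal up to a constant factor. Under average-bounded delay, what matters is the ratio between confusable counts, and geometrically spaced levels are optimal up to a constant factor. The threshold $\Theta(\sqrt M)$ that \cite{IMTY12} found for the {\sf OR} channel is the best possible for a fixed receiver with finitely many outputs, but a tuned receiver can exceed it with three levels or with one noisy bit.

Several questions remain. We have not determined leading constants, and Theorem \ref{thm:max} does not cover noisy receivers. All our receivers are memoryless. It would be interesting to know whether a formula like \eqref{eq:Lambda} holds for detectors with a dead time, or for other receivers with a finite internal state.

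\end{document}
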